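# The Fundamental Limit of Knowledge Transfer for Every Student Class and Every Form of Privileged Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, the minimax excess risk of knowledge transfer for every finite student class $\Pi$, every bounded loss, and every non-interactive protocol by which a teacher discloses information. The teacher need not belong to $\Pi$. The answer is a quantity $\Phi_n$ defined from a *single* observation: the loss incurred when a good student is compressed to $n$ times the information that one observation carries about it. No learner with $n$ samples beats $\Phi_n$. Conversely, one explicit learner attains excess risk $k\Phi_n+\delta$ with $2kn$ samples, where $k=O(\log\log|\Pi|+\log(1/\delta))$. It runs in time polynomial in the size of the problem's tables, and a logarithmic overhead is unavoidable. Earlier characterizations of this generality leave polynomial gaps. The result also gives comparisons between protocols that hold for every student class. For example, teacher feedback at one random position of each of $Hn$ sequences is as good, up to logarithms, as feedback at all $H$ positions of $n$ sequences.

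## 1 Introduction

Knowledge distillation trains a compact student on the outputs of a stronger teacher (Ba and Caruana, 2014; Hinton et al., 2015). What the student sees depends on the teacher's interface. It may be a sampled label, the probability of that label, a few top logits, or the whole output distribution. Anything beyond the label is a form of privileged information (Vapnik and Izmailov, 2015; Lopez-Paz et al., 2015).

Zhao and Zhu (2023) asked for the fundamental limit of transfer under limited privileged information. They found it for three interfaces when the student is an unrestricted table over inputs $\mathcal S$ and labels $\mathcal A$. The total variation rates are $\sqrt{|\mathcal S||\mathcal A|/n}$ for Hard Labels, $|\mathcal S||\mathcal A|/n$ for Partial Soft Labels (Partial SLs), and $|\mathcal S|/n$ for Soft Labels. Each interface needed its own hard instance and its own training loss, and one natural loss turned out to be inconsistent.

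They left open function approximation and the approximation error that comes with it. Both are central to distillation, whose purpose is to fit a teacher into a class too small to contain it. We therefore take up the general question:

> *Given any student class, any loss, and any interface, how many samples does transfer require, and is there one learner that always comes close?*

We answer both parts up to logarithmic factors.

### 1.1 Contributions and Scope

Table 1 summarizes the main bounds.

| Setting | Lower bound with $n$ samples | Performance of our learner |
|---|---|---|
| Any protocol, class, and loss | $\Phi_n$ (Theorem 3.2) | $k\Phi_n+\delta$ with $2kn$ samples (Theorem 3.4) |
| Any protocol and class, total variation loss | $\Phi_n$ (Theorem 3.2) | $4k^2\Phi_n+\delta$ with $n$ samples (Corollary 3.5) |
| An explicit Soft Labels problem | $\Omega(\log n)\,\Phi_n$ (Theorem 3.6) | $O(\log^2 n)\,\Phi_n+1/n$ with $n$ samples |

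*Table 1: Excess risk over the best student. Here $k=\lceil\log_2(2\log|\Pi|/\delta^2)\rceil$.*

The lower bound is the classical mutual information method. Our main contribution is to show that it is always nearly attained, and by an explicit learner. For a student described by $M$ bits, $k=O(\log(M/\delta))$. The overhead has no other dependence on the number of inputs or labels. Section 5 uses the characterization to compare protocols that cannot simulate each other.

Three points of scope matter.

- Learners output a member of $\Pi$, as a distilled model must.
- The family of teachers is convex. It may be the family of all teachers. The upper bound covers teachers inside $\Pi$, but the lower bound may use teachers outside it.
- The running time is polynomial in $|\Pi|$, not in the number of parameters.

### 1.2 Related Works on the Limits of Transfer and Learning

Beyond tables, Foster et al. (2024) and Rohatgi et al. (2025) bound the error of imitating a sequence model through the size of the class. The latter also treat misspecification and access to teacher densities. Di et al. (2026) and Liu et al. (2026) analyze particular Kullback–Leibler objectives under particular kinds of feedback. Our goal is the optimal rate of each individual class under each protocol.

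Such characterizations are known for special losses. Examples are metric entropy for Hellinger estimation (Birgé, 1983; Yang and Barron, 1999), the modulus of continuity for linear functionals (Donoho and Liu, 1991), and VC dimension for binary classification (see Mathiasen et al., 2026).

For general losses, empirical risk minimization can fail on learnable problems. Shalev-Shwartz et al. (2010) showed this and characterized learnability by stability, with a polynomial loss in the rate. Lechner and Ben-David (2023) rule out scale-free dimensions for several infinite problems. That does not conflict with a scale-sensitive formula for finite ones.

The closest work is by Chen et al. (2024), extended by Chen and Rakhlin (2025). For convex model classes, Chen et al. use the decision-estimation coefficient and a fractional covering number. Their lower bound is essentially the maximum of two terms, and their upper bound is the product. This does not distinguish a sample complexity of $d+\varepsilon^{-2}$ from $d\varepsilon^{-2}$. Their framework allows interaction. For non-interactive learning, we reduce the polynomial gap to a logarithmic one.

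Our argument builds on several existing ideas.

- The lower bound goes back to Shannon (1959); see Polyanskiy and Wu (2025).
- Hafez-Kolahi et al. (2021) and Russo and Van Roy (2022) use rate–distortion theory to analyze Bayesian learning.
- Choosing a weight update by a one-round minimax problem is the exploration-by-optimization method (Lattimore and Szepesvári, 2020; Lattimore and György, 2021; Foster et al., 2022).
- Successively refined priors recall PAC-Bayesian localization and chaining (Catoni, 2007; Audibert and Bousquet, 2007).

The new step is to optimize a weight update *together with* a compression of the comparator. Repeating this step raises the temperature of a free energy geometrically, while the loss grows only additively.

## 2 Preliminaries

**Notation.** For a finite set $\mathcal Y$, let $\Delta(\mathcal Y)$ be its probability simplex, and let $[m]=\{1,\dots,m\}$. We write $\mathsf{TV}$, $\mathsf{KL}$, and $I$ for total variation, Kullback–Leibler divergence, and mutual information. Logarithms are natural unless a base is shown.

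### 2.1 Teachers, Protocols, and Students

Let $\mathcal X$ be a finite set. In the main application, an element $x=(s,p)$ consists of an input $s\in\mathcal S$ and a teacher output $p\in\Delta(\mathcal A)$, given to any finite precision.

A *teacher* is a distribution $\nu\in\Delta(\mathcal X)$. It is known to lie in a nonempty closed convex set $\mathcal T$, by default $\Delta(\mathcal X)$. Thus $p$ may be random given $s$, as happens when the teacher sees features that the student does not.

A *protocol* is a kernel $W:\mathcal X\to\Delta(\mathcal O)$ with $\mathcal O$ finite. The learner receives independent observations from $P_\nu=\sum_x\nu(x)W(\cdot|x)$. With $a\sim p$, the three protocols of Zhao and Zhu (2023) reveal $(s,a)$, $(s,a,p(a))$, and $(s,a,p)$. Top logits, quantized noisy logits, rankings, and scores of responses drawn from a fixed reference model are also protocols.

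The student class $\Pi$ is finite, with $|\Pi|\ge2$. A continuous class may be replaced by a finite cover. The loss is any function $\ell:\Pi\times\mathcal X\to[0,1]$. The *total variation loss* is $\ell(\pi,(s,p))=\mathsf{TV}(\pi(\cdot|s),p)$.

### 2.2 Quantity of Interest

Put $L_\nu(\pi)=\mathbb E_{x\sim\nu}\ell(\pi,x)$ and $\mathsf{opt}(\nu)=\min_{\pi\in\Pi}L_\nu(\pi)$. Extend $L_\nu$ linearly to $\Delta(\Pi)$. For $C\ge1$, define

$$
r_n(C)=\inf_{\hat\pi}\ \sup_{\nu\in\mathcal T}\ \big\{\mathbb E L_\nu(\hat\pi)-C\,\mathsf{opt}(\nu)\big\},
$$

where $\hat\pi$ ranges over randomized maps from $n$ observations to $\Pi$. We omit $C$ when $C=1$, so $r_n$ is the minimax excess risk. Taking $C>1$ exposes the fast rates available when the teacher is close to the class.

## 3 Transfer via an Arbitrary Protocol

### 3.1 Hardness of Compression

**Definition 3.1.** An *instance* is a joint law of $(\pi,x,o)$ of the following form. The student $\pi\in\Pi$ is random. Given $\pi$, the point $x$ has a law $\nu_\pi\in\mathcal T$. Finally, $o\sim W(\cdot|x)$.

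A *compressor* is a kernel $K:\Pi\to\Delta(\Pi)$. It produces a student $g\sim K(\cdot|\pi)$, independent of $(x,o)$ given $\pi$. For real $n>0$, it is *$n$-admissible* if

$$
I(\pi;g)\le n\,I(\pi;o).
$$

The *compression gap* is

$$
\Phi_n(C)=\sup_{\text{instances}}\ \min_{K\ n\text{-admissible}}\ \mathbb E\big[\ell(g,x)-C\,\ell(\pi,x)\big].
$$

The minimum exists by compactness, since constant kernels are admissible. The gap is nonincreasing in $n$, and $\Phi_n=\Phi_n(1)\ge0$. The definition involves no dataset and no learner. The sample size is a scalar, and the protocol enters only through $I(\pi;o)$.

A companion quantity involves only pairs of teachers. Call a map $\nu\mapsto\Gamma_\nu\in\Delta(\Pi)$ *$n$-stable* if

$$
\mathsf{KL}(\Gamma_\nu\|\Gamma_{\nu'})\le n\,\mathsf{KL}(P_\nu\|P_{\nu'})\qquad\text{for all }\nu,\nu'\in\mathcal T.
$$

Let $\Psi_n(C)$ be the infimum of $\sup_{\nu\in\mathcal T}\{L_\nu(\Gamma_\nu)-C\,\mathsf{opt}(\nu)\}$ over such maps.

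**Theorem 3.2.** For every integer $n\ge1$ and every $C\ge1$,

$$
\Phi_n(C)\le\Psi_n(C)\le r_n(C).
$$

The proof is in Appendix A.1. The hardness persists for teachers that are deterministic functions of the input, once inputs carry a coordinate that the students ignore.

**Proposition 3.3.** Let $\mathcal X=\mathcal S\times\mathcal Y$ and $\mathcal T=\Delta(\mathcal X)$. Replace each input $s$ by copies $(s,u)$ with $u\in[M]$. The learner sees $u$, while the students, loss, and protocol ignore it. Consider teachers given by an input distribution and a function $\pi^\star:\mathcal S\times[M]\to\mathcal Y$. Their minimax risk with factor $C$ lies between $\Phi_n(C)-n^2/M$ and $r_n(C)$.

### 3.2 Tempered Redistillation

A compressor sees $\pi$ and chooses which information to keep. A learner has neither ability, and its observations may be spent on irrelevant details of $\pi$. Our learner deals with this in phases. In each phase it learns enough about the current comparator to replace it with one that is nearly as good and cheaper to describe.

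Fix integers $n\ge1$ and $\beta\ge2$, a factor $C\ge1$, and $\delta\in(0,1)$. Set

$$
k=\Big\lceil\log_\beta\frac{2\log|\Pi|}{\delta^2}\Big\rceil,\qquad
\lambda_j=\frac{\beta^j\delta}{3\log|\Pi|},\qquad
\xi=\frac{\delta}{3k},\qquad
\tau=\frac{\xi}{4(n+1)\lambda_k}.
$$

Then $\lambda_k\ge2/(3\delta)$ and $\tau<1/2$. Let $\Delta_\tau$ be the set of distributions on $\Pi$ whose entries are all at least $\tau/|\Pi|$.

Given weights $\mu\in\Delta_\tau$ and a temperature $\lambda$, the learner chooses three objects:

- an update rule $U:\mathcal O\to\Delta_\tau$;
- a compressor $K:\Pi\to\Delta(\Pi)$;
- a proposal $\mu'\in\Delta_\tau$ for the next prior.

The program $\mathsf P(\mu,\lambda)$ minimizes $\max_{\pi\in\Pi,\,\nu\in\mathcal T}G(\pi,\nu)$ over $(U,K,\mu')$, where

$$
G(\pi,\nu)=L_\nu\big(K(\cdot|\pi)\big)-C L_\nu(\pi)
+\lambda\,\mathsf{KL}\big(K(\cdot|\pi)\,\|\,\mu'\big)
-\lambda n\,\mathbb E_{o\sim P_\nu}\log\frac{U(\pi|o)}{\mu(\pi)}. \tag{1}
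$$

This is a convex program. The learner $\hat\pi_{\mathsf{TR}}$ runs as follows.

1. Let $\mu^{(0)}$ be uniform on $\Pi$.
2. For each phase $j=1,\dots,k$:
   - Set $\mu_1=\mu^{(j-1)}$.
   - For $t=1,\dots,\beta n$, solve $\mathsf P(\mu_t,\lambda_j)$ to accuracy $\xi/2$, obtaining $(U_t,K_t,\mu'_t)$. Then read a fresh observation $o_t$ and set $\mu_{t+1}=U_t(\cdot|o_t)$.
   - Let $\mu^{(j)}$ be the average of $\mu'_1,\dots,\mu'_{\beta n}$.
3. Output a draw from $\mu^{(k)}$.

The learner does not need to know $\Phi_n(C)$. The following is our main result, proved in Appendix B.

**Theorem 3.4.** Let $\varepsilon\ge\max\{\Phi_n(C),0\}$. With $\beta kn$ observations, for every $\nu\in\mathcal T$,

$$
\mathbb E L_\nu(\hat\pi_{\mathsf{TR}})\le C^k\big(\mathsf{opt}(\nu)+k\varepsilon+\delta\big).
$$

In particular, for $C=1$ and $\beta=2$,

$$
\Phi_n\le r_n\qquad\text{and}\qquad r_{2kn}\le k\,\Phi_n+\delta.
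$$

If $\mathcal T=\Delta(\mathcal X)$, the running time is polynomial in the number of observations, in $\log(C/\delta)$, and in the sizes of the tables $\ell$ and $W$.

So whatever any learner achieves on a given problem, $\hat\pi_{\mathsf{TR}}$ achieves up to logarithms. By Theorem 3.2, the same two-sided statement holds for $\Psi_n$. This gives an equivalence between learning and stability that preserves the rate.

The upper and lower bounds can also be stated at the same sample size. Call a teacher *neutral* if all students have the same risk under it. For the total variation loss, a teacher that outputs a uniformly random point mass is neutral, since every student has risk $1-1/|\mathcal A|$.

**Corollary 3.5.** Suppose $\mathcal T$ contains a neutral teacher, and take $\beta=2$. For every $N\ge2k$,

$$
\Phi_N\le r_N\le4k^2\,\Phi_N+\delta,
$$

and $\hat\pi_{\mathsf{TR}}$ attains the upper bound.

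**Remark.** If the loss has range $[0,\Lambda]$, rescaling replaces $\delta$ by $\delta/\Lambda$ inside $k$. The range of a sequence-level cross-entropy therefore enters the overhead only logarithmically. For $C=1+\gamma/k$, we have $C^k\le e^\gamma$. For fixed $C>1$, put $T=\log(2\log|\Pi|/\delta^2)$ and $\beta=\lceil e^{\sqrt T}\rceil$. Both overheads $\beta k$ and $C^k$ are then $e^{O(\sqrt T)}$.

### 3.3 Necessity of a Logarithm

The overhead cannot be reduced to a constant, even for the most informative of the three classical protocols.

**Theorem 3.6.** For every $n\ge4$, there is a Soft Labels problem with the total variation loss, a neutral teacher, and $\log|\Pi|\le n$, such that

$$
\Phi_n\le\sqrt{2/n}\qquad\text{and}\qquad r_n\ge\frac{\lfloor\log_4n\rfloor}{12\sqrt n}.
$$

The construction, in Appendix A.3, places equal difficulty at logarithmically many scales. The same device separates the Sudakov and Dudley bounds for Gaussian processes.

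## 4 Transfer via Hard Labels, Partial SLs, and Soft Labels

Short calculations show how the three tabular rates appear in the general formula.

**Proposition 4.1.** Under the total variation loss, the following hold for every integer $n\ge1$.

1. For Hard Labels and any $\Pi$, $\Phi_n(3)\le\sqrt{8\log|\Pi|/n}$.
2. For Partial SLs, any $\Pi$, and any $\gamma>0$, $\Phi_n(1+\gamma)\le(1+1/\gamma)\log|\Pi|/n$.
3. For Soft Labels and a tabular class $\Pi=\mathcal Y_0^{\mathcal S}$ with $\mathcal Y_0\subset\Delta(\mathcal A)$, $\Phi_n(3)\le|\mathcal S|/n$.

All tables are approximated within $1/n$ by a grid with $\log|\Pi|=O(|\mathcal S||\mathcal A|\log(n|\mathcal A|))$. The three bounds then agree with the rates of Zhao and Zhu (2023) up to logarithms.

Part 2 with $\gamma=1/k$ shows that $N$ Partial SLs give $\hat\pi_{\mathsf{TR}}$ risk $e\cdot\mathsf{opt}(\nu)+\tilde O(\log|\Pi|/N)$. The fast rate thus survives function approximation and misspecification. Part 1 adapts the argument of Yatracos (1985), whose factor $3$ is optimal for learners that output a class member (Bousquet et al., 2019).

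These bounds use only the size or product form of $\Pi$, and specialized learners also attain them. The next section relies on the fact that $\Phi_n$ is tight for each class separately.

## 5 Transfer via Noisy, Pooled, and Sparse Feedback

The usual way to compare protocols is to simulate one with the other (Blackwell, 1953). This is often impossible in distillation. A student who sees one logit per input cannot assemble a full logit vector, because the input may never recur. Our characterization replaces simulation by an inequality for a single observation. Superscripts below indicate the protocol.

**Theorem 5.1.** The following hold for every student class and every $C\ge1$.

1. **Noisy feedback.** Suppose $\mathsf{KL}(P^{W'}_\nu\|P^{W'}_{\nu'})\le\kappa\,\mathsf{KL}(P^W_\nu\|P^W_{\nu'})$ for all $\nu,\nu'\in\mathcal T$. Then
$$
\Phi^W_{\kappa n}(C)\le\Phi^{W'}_n(C).
$$

2. **Pooled feedback.** Suppose $\Phi^{W_j}_{n_j}(C)\le\varepsilon$ for $j\in[J]$. Let $W$ draw $j$ with probability $w_j$ and reveal $j$ together with an output of $W_j$. Then
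$$
\Phi^W_n(C)\le\varepsilon\qquad\text{for}\qquad \frac1n=\sum_j\frac{w_j}{n_j}.
$$

3. **Sparse feedback.** Let $\mathcal X=\mathcal S\times\mathcal Y^H$, $\mathcal T=\Delta(\mathcal X)$, and
$$
\ell\big(\pi,(s,y_1,\dots,y_H)\big)=\frac1H\sum_{h=1}^H\ell_h(\pi,s,y_h).
$$
Let $z_h$ be drawn from any kernel $V_h(\cdot|s,y_h)$, independently over $h$. The protocol $\mathsf{all}$ reveals $(s,z_1,\dots,z_H)$. The protocol $\mathsf{one}$ reveals $(s,h,z_h)$ for a uniformly random $h$. Then
$$
\Phi^{\mathsf{one}}_{Hn}(C)\le\Phi^{\mathsf{all}}_n(C).
$$

Theorems 3.2 and 3.4 turn each inequality into a statement about learners.

Part 1 shows that the *less noisy* order of Körner and Marton (1977) suffices to compare sample complexities up to logarithms.

Part 2 shows that fractions of sufficient datasets add up. Suppose each of many interfaces to a teacher supplies a small fraction of the samples it would need alone. The pool suffices, up to logarithms, once these fractions sum to one.

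Part 3 shows that if any learner has excess risk $\varepsilon$ from $n$ fully annotated inputs, then $\hat\pi_{\mathsf{TR}}$ has excess risk $k\varepsilon+\delta$ from $2kHn$ singly annotated inputs. One may take $s$ to be a text and $y_h$ the teacher's next-token distribution at position $h$. One may also take $H=|\mathcal A|$ and let $y_h$ be an unnormalized logit under the squared error logit loss. In that case, seeing one random logit instead of all of them costs at most a factor $|\mathcal A|$ in samples, up to logarithms, for every student class.

## 6 Conclusion

Up to logarithms, transferring knowledge through $n$ observations is as hard as compressing a good student to $n$ times the information in one observation. This holds for every finite student class, bounded loss, and non-interactive protocol, and one learner attains it throughout. Several questions remain.

- The worst-case overhead at equal sample size lies between $\log n$ and $\log^2n$ when $\log|\Pi|\le n$. We do not know its exact order.
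- Theorem 3.2 does not cover adaptive queries, such as those made in on-policy distillation.
- For structured classes, it would be useful to solve (1) without enumerating the students.

## References

- Audibert, J.-Y. and Bousquet, O. (2007). Combining PAC-Bayesian and generic chaining bounds. *JMLR*.
- Ba, J. and Caruana, R. (2014). Do deep nets really need to be deep? *NeurIPS*.
- Birgé, L. (1983). Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete*.
- Blackwell, D. (1953). Equivalent comparisons of experiments. *Ann. Math. Statist.*
- Bousquet, O., Kane, D. and Moran, S. (2019). The optimal approximation factor in density estimation. arXiv:1902.05876.
- Catoni, O. (2007). *PAC-Bayesian Supervised Classification*. IMS.
- Chen, F., Foster, D. J., Han, Y., Qian, J., Rakhlin, A. and Xu, Y. (2024). Assouad, Fano, and Le Cam with interaction. arXiv:2410.05117.
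- Chen, F. and Rakhlin, A. (2025). Decision making in changing environments. arXiv:2501.14928.
- Di, Q., Li, X., Ji, K., Zhang, C., Zhao, H. and Gu, Q. (2026). Understanding off- vs on-policy distillation. arXiv:2609.38666.
- Donoho, D. and Liu, R. (1991). Geometrizing rates of convergence, II. *Ann. Statist.*
- Foster, D. J., Block, A. and Misra, D. (2024). Is behavior cloning all you need? *NeurIPS*.
- Foster, D. J., Rakhlin, A., Sekhari, A. and Sridharan, K. (2022). On the complexity of adversarial decision making. *NeurIPS*.
- Grötschel, M., Lovász, L. and Schrijver, A. (1988). *Geometric Algorithms and Combinatorial Optimization*. Springer.
- Hafez-Kolahi, H., Moniri, B., Kasaei, S. and Baghshah, M. S. (2021). Rate-distortion analysis of minimum excess risk in Bayesian learning. *ICML*.
- Hinton, G., Vinyals, O. and Dean, J. (2015). Distilling the knowledge in a neural network. arXiv:1503.02531.
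- Körner, J. and Marton, K. (1977). Comparison of two noisy channels. *Topics in Information Theory*.
- Lattimore, T. and György, A. (2021). Mirror descent and the information ratio. *COLT*.
- Lattimore, T. and Szepesvári, C. (2020). Exploration by optimisation in partial monitoring. *COLT*.
- Lechner, T. and Ben-David, S. (2023). Impossibility of characterizing distribution learning. arXiv:2304.08712.
- Liu, H., Wei, C.-Y. and Zimmert, J. (2026). Reverse-KL policy distillation: statistical guarantees and limits. arXiv:2610.30844.
- Lopez-Paz, D., Bottou, L., Schölkopf, B. and Vapnik, V. (2015). Unifying distillation and privileged information. arXiv:1511.03643.
- Mathiasen, M. E., Qian, J. and Zhivotovskiy, N. (2026). An optimal agnostic PAC algorithm. arXiv:2608.06363.
- Polyanskiy, Y. and Wu, Y. (2025). *Information Theory: From Coding to Learning*. Cambridge University Press.
- Rohatgi, D., Block, A., Huang, A., Krishnamurthy, A. and Foster, D. J. (2025). Computational-statistical tradeoffs at the next-token prediction barrier. arXiv:2502.12465.
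- Russo, D. and Van Roy, B. (2022). Satisficing in time-sensitive bandit learning. *Math. Oper. Res.*
- Shalev-Shwartz, S., Shamir, O., Srebro, N. and Sridharan, K. (2010). Learnability, stability and uniform convergence. *JMLR*.
- Shannon, C. E. (1959). Coding theorems for a discrete source with a fidelity criterion. *IRE Nat. Conv. Rec.*
- Sion, M. (1958). On general minimax theorems. *Pacific J. Math.*
- Vapnik, V. and Izmailov, R. (2015). Learning using privileged information. *JMLR*.
- Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. *Ann. Statist.*
- Yatracos, Y. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.*
- Zhao, Q. and Zhu, B. (2023). Towards the fundamental limits of knowledge transfer over finite domains. arXiv:2310.07838.

## Appendix A: Arguments for the Lower Bounds

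### A.1 Proof of Theorem 3.2

Given a learner, let $\Gamma_\nu$ be the law of its output under $P_\nu^{\otimes n}$. Data processing and additivity of $\mathsf{KL}$ show that $\Gamma$ is $n$-stable. Hence $\Psi_n(C)\le r_n(C)$.

Now fix any $n$-stable $\Gamma$ and any instance. The mean teacher $\bar\nu=\mathbb E\nu_\pi$ lies in $\mathcal T$. The compressor $K(\cdot|\pi)=\Gamma_{\nu_\pi}$ is $n$-admissible, because

$$
I(\pi;g)\le\mathbb E\,\mathsf{KL}(\Gamma_{\nu_\pi}\|\Gamma_{\bar\nu})
\le n\,\mathbb E\,\mathsf{KL}(P_{\nu_\pi}\|P_{\bar\nu})=n\,I(\pi;o).
$$

Since $L_{\nu_\pi}(\pi)\ge\mathsf{opt}(\nu_\pi)$,

$$
\mathbb E[\ell(g,x)-C\ell(\pi,x)]\le\sup_{\nu\in\mathcal T}\{L_\nu(\Gamma_\nu)-C\,\mathsf{opt}(\nu)\}.
$$

Take the supremum over instances and the infimum over $\Gamma$. ∎

### A.2 Proof of Proposition 3.3

For the upper bound, discard $u$. What remains is a teacher in $\Delta(\mathcal X)$ with the same risks.

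For the lower bound, fix an instance. Let $D$ be the least value of $\mathbb E\ell(g,x)$ over $n$-admissible compressors. Draw $\pi$, and then draw the values $\pi^\star(s,u)\sim\nu_\pi(\cdot|s)$ independently. Inputs consist of $s$ drawn from the marginal of $\nu_\pi$ and an independent uniform $u$. The expected optimal risk is at most the expected risk of $\pi$, which is $\mathbb E\ell(\pi,x)$.

Consider $n$ training points and one test point. Their $u$-coordinates are distinct with probability at least $1-n^2/M$. Given $\pi$ and any distinct values of these coordinates, the points are independent draws from $\nu_\pi$. By Appendix A.1, the learner then induces an $n$-admissible compressor. Its expected test loss is therefore at least $D-n^2/M$. Take the supremum over instances. ∎

### A.3 Proof of Theorem 3.6

Let $m=\lfloor\log_4n\rfloor$, $\mathcal S=\prod_{j=1}^m[4^j]$, and $\mathcal A=\{0\}\cup([m]\times\{0,1\})$. For $b\in\{0,1\}^m$, let $p_b$ put mass $2^{-j}$ on $(j,b_j)$ for each $j$, and mass $2^{-m}$ on $0$. Take $\mathcal X=\mathcal S\times\{p_b\}_b$ and $\mathcal T=\Delta(\mathcal X)$.

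A student consists of $m$ blocks $\theta_j:[4^j]\to\{0,1\}$. On input $s$ it outputs $p_{b'}$ with $b'_j=\theta_j(s_j)$. Its total variation loss is

$$
\ell(\theta,(s,p_b))=\sum_{j=1}^m2^{-j}\,\mathbf 1\{\theta_j(s_j)\ne b_j\}.
$$

A teacher with uniform $b$ independent of $s$ is neutral. The first $J$ blocks have entropy at most $(\log2)\sum_{j\le J}4^j\le4^J$. In particular, $\log|\Pi|\le n$.

**Bounding $\Phi_n$.** Fix an instance, and write $I=I(\pi;o)=I(\pi;x)$. Let $J$ be the largest index in $[m]$ with $4^J\le nI$, or $J=0$ if there is none. Let $g$ keep the first $J$ blocks of $\pi$ and take the others from an independent copy of $\pi$. This compressor is $n$-admissible.

If $J=m$, the excess loss is zero. Otherwise $nI<4^{J+1}$, and the loss from blocks $j>J$ lies in $[0,2^{-J}]$. Replacing these blocks changes their joint law with $x$ into the product of the marginals. By Pinsker's inequality, the excess loss is at most

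$$
2^{-J}\sqrt{I/2}\le\sqrt{2/n}.
$$

**Bounding $r_n$.** We use Assouad's method. Draw $\theta$ uniformly. Under the teacher $\nu_\theta$, the input $s$ is uniform. The bits $b_j$ are independent given $s$, and $b_j=\theta_j(s_j)$ with probability $(1+\alpha_j)/2$, where $\alpha_j=2^j/(4\sqrt n)\le1/4$.

Two teachers that differ in one entry of $\theta_j$ give $n$-sample laws with divergence

$$
n\,4^{-j}\alpha_j\log\frac{1+\alpha_j}{1-\alpha_j}\le3n\,4^{-j}\alpha_j^2=\frac3{16}.
$$

By Pinsker's inequality, these laws are within total variation $1/3$. Every learner therefore gets each entry wrong with probability at least $1/3$. A wrong entry in block $j$ adds $2^{-j}\alpha_j4^{-j}$ to the excess risk. Summing over entries gives

$$
r_n\ge\frac13\sum_{j=1}^m2^{-j}\alpha_j=\frac m{12\sqrt n}.\qquad∎
$$

## Appendix B: Arguments for the Learner

### B.1 The Value of the Program

**Lemma B.1.** For every $\mu\in\Delta_\tau$ and $0<\lambda\le\lambda_k$, the value of $\mathsf P(\mu,\lambda)$ is at most $\Phi_n(C)+\xi/2$.

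*Proof.* Because $\mathcal T$ is compact and convex, the laws of $(\pi,x)$ arising from instances form a compact convex set. The function $G(\pi,\nu)$ is affine in $\nu$. Hence $\mathbb E\,G(\pi,\nu_\pi)$ is linear in the law of $(\pi,x)$, and its maximum over instances equals $\max_{\pi,\nu}G(\pi,\nu)$.

The same expression is continuous and jointly convex in $(U,K,\mu')$, which ranges over a compact convex set. By the minimax theorem (Sion, 1958), we may choose $(U,K,\mu')$ after the instance is fixed.

Fix an instance, and let $w$ be the law of $\pi$. Let $K$ be an optimal $n$-admissible compressor. Let $\mu'_0$ be the resulting law of $g$. Let $U_0(\cdot|o)$ be the posterior of $\pi$, chosen arbitrarily when $o$ has probability zero. Obtain $\mu'$ and $U$ by mixing $\mu'_0$ and $U_0$ with weight $\tau$ on the uniform distribution. Then

$$
\begin{aligned}
\mathbb E\big[L_{\nu_\pi}(K(\cdot|\pi))-CL_{\nu_\pi}(\pi)\big]&\le\Phi_n(C),\\
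\mathbb E\,\mathsf{KL}(K(\cdot|\pi)\|\mu')&\le I(\pi;g)-\log(1-\tau),\\
\mathbb E\log\frac{U(\pi|o)}{\mu(\pi)}&\ge I(\pi;o)+\mathsf{KL}(w\|\mu)+\log(1-\tau).
\end{aligned}
$$

Substitute these into (1). Using $I(\pi;g)\le nI(\pi;o)$, $\mathsf{KL}(w\|\mu)\ge0$, and $-\log(1-\tau)\le2\tau$, we obtain

$$
\mathbb E\,G(\pi,\nu_\pi)\le\Phi_n(C)+2\lambda(n+1)\tau\le\Phi_n(C)+\xi/2.\qquad∎
$$

### B.2 One Phase

Fix the true teacher $\nu$. Define the free energy of a prior $\mu$ at temperature $\lambda$ by

$$
F_\lambda(\mu)=\min_{q\in\Delta(\Pi)}\big\{L_\nu(q)+\lambda\,\mathsf{KL}(q\|\mu)\big\}
=-\lambda\log\sum_{\pi\in\Pi}\mu(\pi)e^{-L_\nu(\pi)/\lambda}. \tag{2}
$$

The equality is the Gibbs variational formula. The second expression shows that $F_\lambda$ is convex in $\mu$.

**Lemma B.2.** For each phase $j$, conditionally on all earlier phases,

$$
\mathbb E F_{\lambda_j}(\mu^{(j)})\le C\,F_{\lambda_{j-1}}(\mu^{(j-1)})+\varepsilon+\xi.
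$$

*Proof.* Let $q$ attain the minimum defining $F_{\lambda_{j-1}}(\mu^{(j-1)})$. It is fixed throughout the phase.

By Lemma B.1, the solution at step $t$ satisfies $G(\pi,\nu)\le\varepsilon+\xi$ for every $\pi$. The distribution $K_t(\cdot|\pi)$ is a candidate in the minimum defining $F_{\lambda_j}(\mu'_t)$. Therefore, for every $\pi$,

$$
F_{\lambda_j}(\mu'_t)\le CL_\nu(\pi)+\varepsilon+\xi+\lambda_jn\,\mathbb E_{o\sim P_\nu}\log\frac{U_t(\pi|o)}{\mu_t(\pi)}.
$$

The observation $o_t$ has law $P_\nu$ and is independent of $(\mu_t,U_t)$. Averaging over $\pi\sim q$ and taking expectations gives

$$
\mathbb E F_{\lambda_j}(\mu'_t)\le CL_\nu(q)+\varepsilon+\xi+\lambda_jn\,\mathbb E\big[\mathsf{KL}(q\|\mu_t)-\mathsf{KL}(q\|\mu_{t+1})\big].
$$

Average over $t\in[\beta n]$. The last term telescopes. Convexity of $F_{\lambda_j}$ and the identity $\lambda_j/\beta=\lambda_{j-1}$ give

$$
\mathbb E F_{\lambda_j}(\mu^{(j)})\le CL_\nu(q)+\lambda_{j-1}\mathsf{KL}(q\|\mu^{(j-1)})+\varepsilon+\xi.
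$$

The claim follows from $C\ge1$ and the choice of $q$. ∎

### B.3 Proof of Theorem 3.4

In (2), take $q$ to be a point mass at an optimal student. This gives

$$
F_{\lambda_0}(\mu^{(0)})\le\mathsf{opt}(\nu)+\lambda_0\log|\Pi|=\mathsf{opt}(\nu)+\delta/3.
$$

Apply Lemma B.2 to the $k$ phases. Since $\varepsilon\ge0$ and $k\xi=\delta/3$,

$$
\mathbb E F_{\lambda_k}(\mu^{(k)})\le C^k\big(\mathsf{opt}(\nu)+k\varepsilon+2\delta/3\big).
$$

The risks lie in $[0,1]$, so Hoeffding's lemma gives $L_\nu(\mu)\le F_\lambda(\mu)+1/(8\lambda)$. Finally, $1/(8\lambda_k)\le\delta/3$. This proves the risk bound.

When $\mathcal T=\Delta(\mathcal X)$, the maximum over $\nu$ in the program is attained at a point mass. The objective is then a maximum of $|\Pi||\mathcal X|$ explicit convex functions on a product of simplices, with $|\Pi|(|\mathcal O|+|\Pi|+1)$ variables. Its magnitude is at most $C+\lambda_k(n+1)\log(|\Pi|/\tau)$. The ellipsoid method minimizes a bounded, efficiently evaluable convex function on such a set in time polynomial in the dimension and in the logarithm of range over accuracy (Grötschel et al., 1988). The learner solves one program per observation. ∎

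### B.4 Proof of Corollary 3.5

We first show that

$$
\Phi_{N/t}\le t\,\Phi_N\qquad\text{for all }t\ge1. \tag{3}
$$

Let $\nu_0$ be neutral. Given an instance, dilute it by replacing each $\nu_\pi$ with $(1-1/t)\nu_0+\nu_\pi/t$. Mutual information is convex in the channel, so dilution divides $I(\pi;o)$ by at least $t$. An $N$-admissible compressor for the diluted instance is therefore $(N/t)$-admissible for the original. By neutrality, its excess loss on the original is exactly $t$ times its excess loss on the diluted instance. This proves (3).

Now apply Theorem 3.4 with $n=\lfloor N/(2k)\rfloor\ge N/(4k)$. The excess risk is at most

$$
k\,\Phi_{N/(4k)}+\delta\le4k^2\Phi_N+\delta.
$$

The lower bound is Theorem 3.2. ∎

## Appendix C: Arguments for Specific Protocols

### C.1 Proof of Proposition 4.1

For parts 1 and 2, fix an instance. Write $I=I(\pi;o)$ and $\eta=\mathbb E\ell(\pi,x)$. If $nI\ge\log|\Pi|$, then $g=\pi$ is admissible and has nonpositive value. Otherwise $I<\log|\Pi|/n$, and we take $g$ to be an independent copy of $\pi$.

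**Hard Labels.** Let $B=\{a':\pi(a'|s)>g(a'|s)\}$. Define

$$
u=\pi(B|s)-\mathbf 1\{a\in B\},\qquad v=\mathbf 1\{a\in B\}-g(B|s).
$$

Then $u+v=\mathsf{TV}(\pi(\cdot|s),g(\cdot|s))$, and $\mathbb Eu=\mathbb E[\pi(B|s)-p(B)]\le\eta$.

If $o$ were generated jointly with $g$ instead of $\pi$, the same reasoning would give $\mathbb Ev\le\eta$. By Pinsker's inequality, each of these two laws of $(\pi,g,o)$ is within total variation $\sqrt{I/2}$ of the product law. Since $|v|\le1$, the actual law has $\mathbb Ev\le\eta+\sqrt{8I}$. The triangle inequality now yields

$$
\mathbb E\ell(g,x)\le\eta+\mathbb E[u+v]\le3\eta+\sqrt{8I}.
$$

**Partial SLs.** The function $\hat\ell(\pi,o)=(1-\pi(a|s)/p(a))_+$ lies in $[0,1]$. Its mean over $a\sim p$ is $\mathsf{TV}(\pi(\cdot|s),p)$. Apply the Donsker–Varadhan inequality to the joint and product laws of $(\pi,o)$:

$$
\gamma\eta+I\ \ge\ -\log\mathbb E e^{-\gamma\hat\ell(g,o)}\ \ge\ (1-e^{-\gamma})\,\mathbb E\ell(g,x).
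$$

Since $1-e^{-\gamma}\ge\gamma/(1+\gamma)$, we get $\mathbb E\ell(g,x)\le(1+\gamma)\eta+(1+1/\gamma)I$.

**Soft Labels.** At each observed input $s$, output the point of $\mathcal Y_0$ nearest to the first teacher output $p_1$ seen there. Let $y_s\in\mathcal Y_0$ be optimal at $s$, and let $p_2$ be a fresh teacher output at $s$. The loss against $p_2$ is at most $2\mathsf{TV}(y_s,p_1)+\mathsf{TV}(y_s,p_2)$. Its mean is three times the optimal conditional risk.

If $\rho$ is the input distribution, the unobserved inputs have expected mass $\sum_s\rho(s)(1-\rho(s))^n\le|\mathcal S|/n$. Hence $r_n(3)\le|\mathcal S|/n$, and Theorem 3.2 gives the claim. ∎

### C.2 Proof of Theorem 5.1

Fix the law of $(\pi,x)$ in an instance. Write $I_W$ for $I(\pi;o)$ under protocol $W$.

**Noisy feedback.** We have $I_W=\mathbb E\,\mathsf{KL}(P^W_{\nu_\pi}\|P^W_{\bar\nu})$, where $\bar\nu=\mathbb E\nu_\pi\in\mathcal T$. The hypothesis gives $I_{W'}\le\kappa I_W$. A compressor that is $n$-admissible under $W'$ is therefore $\kappa n$-admissible under $W$.

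**Pooled feedback.** Here $I_W=\sum_jw_jI_{W_j}$. Let $K_j$ be $n_j$-admissible under $W_j$, with value at most $\varepsilon$. The weights $\theta_j=nw_j/n_j$ sum to one, so $K=\sum_j\theta_jK_j$ also has value at most $\varepsilon$. By convexity of mutual information in the kernel,

$$
I(\pi;g)\le\sum_j\theta_jn_jI_{W_j}=nI_W.
$$

Thus $K$ is $n$-admissible under $W$.

**Sparse feedback.** Form a second instance that keeps the law of $(\pi,s,y_h)$ for each $h$, but makes $y_1,\dots,y_H$ independent given $(\pi,s)$. The loss is additive over $h$, so every compressor has the same value on both instances.

In the second instance, $z_1,\dots,z_H$ are independent given $(\pi,s)$. Subadditivity of entropy gives

$$
I(\pi;s,z_1,\dots,z_H)\le I(\pi;s)+\sum_{h=1}^HI(\pi;z_h|s).
$$

Each term on the right has the same value in both instances. In the original instance,

$$
I_{\mathsf{one}}=I(\pi;s)+\frac1H\sum_{h=1}^HI(\pi;z_h|s),
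$$

so the right side above is at most $HI_{\mathsf{one}}$. An optimal $n$-admissible compressor for the second instance under $\mathsf{all}$ is therefore $Hn$-admissible for the original under $\mathsf{one}$. Its value is at most $\Phi_n^{\mathsf{all}}(C)$. ∎
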